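# The speed–accuracy frontier of groups that share only their decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly can a group reach a given accuracy if its members see each other's choices but not each other's evidence? We consider $N$ cooperating agents who gather independent drift–diffusion evidence, and who each make one irreversible choice between two equally likely hypotheses. We determine the smallest mean decision time over all networks and all decision rules, to leading order as the error rate $\epsilon$ tends to zero and uniformly in $N$. When also $N\epsilon\to\infty$, this time is asymptotic to $1/(2N\epsilon\log(1/\epsilon))$, compared with $\log(1/\epsilon)/N$ for pooled evidence. The optimum is attained asymptotically by identical Bayesian agents whose thresholds may respond to the observed history. With suitable rules, every connected undirected network comes within a factor $O(\log^2(1/\epsilon))$ of it. The network matters far more when thresholds are identical, constant and symmetric, and evidence is finely sampled. To reach a fixed small error rate, a clique then needs time at least of order $1/\log N$, whereas a core–periphery network needs only $O(\log N/N)$.

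## 1. Introduction

An observer who chooses between two options on the basis of noisy measurements trades speed against accuracy. For a lone observer the best trade is known. The sequential probability ratio test minimizes the mean decision time at given error rates [19], and this is why the drift–diffusion model serves as a normative standard in psychology and neuroscience [4]. In suitable units, a small error rate $\epsilon$ costs a time of about $\log(1/\epsilon)$.

Karamched, Stolarczyk, Kilpatrick and Josić [11] placed such observers on a social network. Their agents keep their measurements private, decide irreversibly at fixed thresholds, and draw Bayesian inferences from the decisions and non-decisions of their neighbors. They found that a group can be faster and more accurate than an individual, and they noted that fixed thresholds are probably not the best policy. Later work used approximations and simulations to study particular choices of thresholds on cliques [2, 10]. To our knowledge, it has not been known how well a group can do at best.

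Here we answer this question for drift–diffusion evidence, a flat prior and small error rates. The difficulty is that an agent's only message is also its final answer. Those who inform the group must act before the group can inform them, so communication produces errors. Moreover, the timing of a choice, and silence itself, can encode information in many ways.

Theorem 3.1 gives an explicit formula for the least mean decision time, to leading order as $\epsilon\to0$ and uniformly in the group size. The lower bound holds for every network and every decision rule. It rests on an exact identity that assigns everything the group reveals, including what it reveals by silence, to individual decisions (Sections 4 and 5). The bound is attained by threshold agents (Section 6). In large groups they first wait, then let the strongest supporters of the currently favored option decide, and treat the absence of further support as evidence against that option. In Section 7 we examine how much the network matters.

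## 2. Definitions and setup

**Private evidence.** We use the drift–diffusion version [10] of the model in [11]. The state $H$ equals $H^+$ or $H^-$ with probability $1/2$ each. We write $P_\pm,E_\pm$ for probability and expectation given $H^\pm$, and $P,E$ for their averages. The log likelihood ratio (LLR) of an event $A$ is $\mathrm{LLR}(A)=\log[P_+(A)/P_-(A)]$.

Under $P_\pm$, the processes $z^{(1)}_t,\dots,z^{(N)}_t$ are independent Brownian motions started at $0$, with mean $\pm t$ and variance $2t$. Agent $i$ observes $z^{(i)}$ at the times $0,\Delta,2\Delta,\dots$. Thus $z^{(i)}_t$ is the LLR of its observations up to time $t$, and
$$E_\pm e^{\lambda z_t}=e^{(\lambda^2\pm\lambda)t}.\tag{2.1}$$
An agent's *private data* are these observations together with an independent random seed.

**Social exchange.** A directed graph specifies who observes whom. As in [11], each observation is followed by rounds $n=0,1,2,\dots$ of social exchange, which take no time. In each round every undecided agent stays silent or chooses $H^+$ or $H^-$. A choice is final.

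An agent's action may be any measurable function of its private data so far and of its neighbors' actions in all earlier rounds. A *protocol* consists of a step $\Delta>0$, a network, and one such rule for each agent. If agent $i$ makes the choice $d_i$ at time $T_i$, the *mean decision time* and the *error rate* are
$$\bar T=\frac1N\sum_iE\,T_i,\qquad \bar\epsilon=\frac1N\sum_iP(d_i\ne H).$$
An agent who never decides has $T_i=\infty$. The *frontier* is
$$T^*(N,\epsilon)=\inf\{\bar T:\text{ protocols for $N$ agents with }\bar\epsilon\le\epsilon\}.$$

**Threshold agents.** An agent's *belief* is the LLR of everything it has observed. By conditional independence it has the form $z_t^{(i)}+\mathrm{Soc}$, where $\mathrm{Soc}$ depends only on the actions the agent has seen. A *threshold agent* chooses $H^+$ when its belief is at least $\theta_+$, and $H^-$ when its belief is at most $\theta_-$. The thresholds are constant in [11]. We also allow them to depend on time and on the observed actions.

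An isolated agent with $\Delta=1$ and thresholds $\pm\log(1/\epsilon)$ errs with probability at most $\epsilon$. By Wald's identity and Lorden's bound on the mean overshoot [13], it has
$$E\,T_i\le\log(1/\epsilon)+O(1).\tag{2.2}$$

## 3. The speed–accuracy frontier

Let $D(u)=e^u-1-u$, and let $m=N\epsilon$ be the expected number of errors that the group is allowed. Define $\kappa>0$, $L$ and $t^*$ by
$$D(\kappa)=\frac1m,\qquad L=\log\min\{N,1/\epsilon\},\qquad t^*=\big(\sqrt{L+\kappa}-\sqrt L\big)^2.\tag{3.1}$$

**Theorem 3.1.** *In the model of Section 2,*
$$\lim_{\epsilon\to0}\ \sup_{N\ge1}\left|\frac{T^*(N,\epsilon)}{t^*}-1\right|=0.$$
*Error rate at most $\epsilon$ and mean time $(1+o(1))t^*$ are achieved by identical threshold agents. If $L\ge\sqrt\kappa$, they form a clique and use common thresholds that depend on time and on the observed actions. If $L<\sqrt\kappa$, isolated agents suffice.*

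We will use three consequences of (3.1):
$$\kappa=t^*+2\sqrt{Lt^*},\qquad Ne^{-L}=\max\{1,m\},\qquad \log(1/\epsilon)\le L+\kappa.\tag{3.2}$$
The first explains the formula. At time $t^*$, the best informed fraction $e^{-L}$ of the group holds evidence of size about $\kappa$. The proof shows that identifying $H$ from rare decisions of this strength costs $1/D(\kappa)$ errors.

**Corollary 3.2.** *As $\epsilon\to0$,*
$$T^*(N,\epsilon)\sim\begin{cases}\dfrac1{2N\epsilon\log(1/\epsilon)}&\text{if }N\epsilon\to\infty,\\[2ex]\dfrac{\kappa^2}{4\log N}&\text{if $N\epsilon$ tends to a limit in }(0,\infty),\\[2ex]\big(\sqrt{\log(1/\epsilon)}-\sqrt{\log N}\big)^2&\text{if }N\epsilon\to0.\end{cases}$$
*For a fixed cost $c>0$ per unit time, the least risk over all protocols satisfies*
$$\inf\,(\bar\epsilon+c\bar T)\sim2\sqrt{\frac{c}{N\log N}}\qquad(N\to\infty).$$

*Proof.* We have $t^*=\kappa^2/(\sqrt{L+\kappa}+\sqrt L)^2$. The three cases follow because $\kappa^2\sim2/m$ as $m\to\infty$, and $\kappa\sim\log(1/m)$ as $m\to0$.

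The least risk equals $\inf_\epsilon[\epsilon+cT^*(N,\epsilon)]$. Put $\epsilon_N=\sqrt{c/(N\log N)}$. For $\epsilon\in[\epsilon_N/3,3\epsilon_N]$ the first case gives $cT^*\sim\epsilon_N^2/\epsilon$ uniformly, so the infimum over this range is asymptotic to $2\epsilon_N$. Outside this range the risk is at least $(3-o(1))\epsilon_N$, since $T^*$ is nonincreasing in $\epsilon$. ∎

Agents who pooled their measurements would need a time of about $\log(1/\epsilon)/N$. Thus, while $N\epsilon$ is large, sharing decisions preserves the factor $1/N$ but makes accuracy much more expensive. Halving the error rate nearly doubles the decision time.

## 4. Social information

Fix a protocol with $\bar T<\infty$. We follow the belief of an outsider who sees every action in the network.

**Transcripts.** The outsider reads the actions of each round one agent at a time. A *move* is a triple (time, round, agent), and moves are well ordered lexicographically. A *transcript* $h$ records the actions up to a given point. At each point there are only countably many transcripts, since there are at most $N$ decisions.

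Let $C_i(h)$ be the set of private data with which agent $i$, shown the other agents' actions in $h$, would act as $h$ prescribes. By induction over moves, $h$ occurs exactly when every agent's data lie in its set. Hence
$$P_\pm(h)=\prod_iP_\pm(C_i(h)).\tag{4.1}$$
The measures $P_\pm$ are equivalent at finite times, and we discard transcripts of probability zero. The *public belief* is $x(h)=\mathrm{LLR}(h)$. Given $h$, each decision recorded in $h$ is wrong with probability at least $r(x(h))$, where
$$r(x)=\frac1{1+e^{|x|}}.$$

**A measure of uncertainty.** Define
$$w(x)=(2+|x|)\,r(x),\qquad W(p,q)=(p+q)\,w\big(\log(p/q)\big)\quad(p,q>0),$$
with $W(0,0)=0$. Then
$$0\le w\le w(0)=1,\qquad w\le2\sqrt r.\tag{4.2}$$
The last bound holds because $2+|x|\le2+\log(1/r)\le2/\sqrt r$.

With $x=\log(p/q)$, the gradient of $W$ is $(e^{-x},1+x)$ for $x\ge0$ and $(1-x,e^x)$ for $x\le0$. So $W$ is continuously differentiable for $p,q>0$. If $x'=\log(p'/q')$ and $p'+q'=1$, put
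$$B(x,x')=\nabla W(p,q)\cdot(p',q')-W(p',q').$$

**Lemma 4.1.** *With $J=|x'-x|$,*
$$0\le B(x,x')\le\min\{r(x')D(J),\ J^2/2\}.\tag{4.3}$$
*Also $B(-x,-x')=B(x,x')$, and if $x'>\max\{x,0\}$ then*
$$B(x,x')\ge r(x')\,D(\min\{x',x'-x\}).\tag{4.4}$$

*Proof.* Let $a=|x'|$ and $b=|x|$. Substituting the gradient gives
$$B(x,x')=r(x')\times\begin{cases}D(a-b),&xx'\ge0,\\ D(a)+D(-b)+b(e^a-1),&xx'\le0.\end{cases}$$
This shows nonnegativity, symmetry and (4.4).

The first upper bound follows from $D(-u)\le D(u)$ for $u\ge0$, and from
$$D(a+b)=D(a)+D(b)+(e^a-1)(e^b-1).$$
For the second, use $r(x')\le e^{-a}$ together with $D(-u)\le u^2/2$, $e^{-u}D(u)\le u^2/2$ and $1-e^{-u}\le u$, all for $u\ge0$. ∎

**Accounting for non-decisions.** Silence moves the public belief without causing an error. To account for it, we place each decision at a random point within its move.

Suppose agent $i$ decides at the move following $h$. Let $h'$ be the resulting transcript, and let $h^0$ be the transcript that silence would have produced. Take $U_i$ uniform on $(0,1)$ and independent of everything else, and set
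$$S_i^\pm=(1-U_i)P_\pm(C_i(h))+U_iP_\pm(C_i(h^0)),\qquad \ell_i=\log\frac{S_i^+}{S_i^-},\qquad Y_i=\mathrm{LLR}(C_i(h')).$$
The public beliefs just before and just after the decision are
$$\tilde X_i=\log\frac{(1-U_i)P_+(h)+U_iP_+(h^0)}{(1-U_i)P_-(h)+U_iP_-(h^0)},\qquad X_i=x(h').$$
Only the $i$th factor of (4.1) changes during the move, so
$$X_i-\tilde X_i=Y_i-\ell_i.\tag{4.5}$$
We write $B_i=B(\tilde X_i,X_i)$.

For the next two results, fix an integer $K\ge1$ and a time $s$. Stop just after the $K$th decision or after all moves at times up to $s$, whichever comes first. Let $I$ be the set of agents who have then decided, and let $x_{\rm end}$ be the public belief.

**Proposition 4.2.** *For every protocol,*
$$E\sum_{i\in I}B_i=1-E\,w(x_{\rm end}).$$

*Proof.* Consider the move of an undecided agent $i$ following $h$. Let $v=\frac12(P_+(h),P_-(h))$. Let $v_0,v_+,v_-$ be the corresponding vectors after silence and after each of the two choices, so that $v=v_0+v_++v_-$. Integrating $\nabla W$ along the segment from $v_0$ to $v$ gives
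$$W(v)-W(v_0)-W(v_+)-W(v_-)=\sum_{d=\pm}\int_0^1\Big[\nabla W\big((1-u)v+uv_0\big)\cdot v_d-W(v_d)\Big]du.$$
This also holds when $v_0=0$, by homogeneity. The left side is $P(h)$ times the expected decrease of $w(x)$ in this move. The right side is the expectation of $B_i$ on the event that $h$ occurs and $i$ then decides.

Now sum over moves up to the stopping point, starting from $w(0)=1$. Each of the finitely many observation times contributes one infinite sequence of moves. Along it the public belief converges, by martingale convergence, to its value at the end of that sequence. The identity passes to the limit because $w$ is bounded and continuous and $B_i\ge0$. ∎

By (4.3), a decision that moves the public belief by $J$ removes at most $D(J)$ units of uncertainty per expected error. We therefore need to bound the two terms in (4.5). Put $\Lambda_i=-\log S_i^\pm$ when $H=H^\pm$.

**Lemma 4.3.** *For all $\lambda\ge1$ and $a\ge0$,*
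$$P\big(\lambda|Y_i|-(\lambda^2+\lambda)T_i>a\big)\le2e^{-a},\tag{4.6}$$
$$|\ell_i|\le(\lambda+1)T_i+(\Lambda_i+\log2)/\lambda,\tag{4.7}$$
$$P(i\in I,\ \Lambda_i>a)\le e^{-a}P(i\in I).\tag{4.8}$$

*Proof.* Let $\phi\in[0,1]$ be a function of one agent's data up to time $t$, with $E_\pm\phi>0$, and let $\ell=\log(E_+\phi/E_-\phi)$. Under $P_\pm$ reweighted by $\phi$, the mean of $e^{\mp z_t}$ is $e^{\mp\ell}$. Both $u^\lambda$ and $u^{-\lambda}$ are convex in $u>0$, so Jensen's inequality gives
$$e^{\lambda|\ell|}E_\pm\phi\le E_\pm[2\phi\cosh(\lambda z_t)].\tag{4.9}$$
By (2.1) the right side is at most $2e^{(\lambda^2+\lambda)t}$. Fixing $U_i$ and taking $\phi=(1-U_i)\mathbf 1_{C_i(h)}+U_i\mathbf 1_{C_i(h^0)}$ proves (4.7).

Next take $\phi=\mathbf 1_{C_i(h')}$. Multiply (4.9) by $e^{-(\lambda^2+\lambda)t}$ and by the other agents' factors in (4.1). Summing over all $h'$ that end with the decision of $i$ gives
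$$E_\pm e^{\lambda|Y_i|-(\lambda^2+\lambda)T_i}\le E_\pm\Big[2\cosh\big(\lambda z^{(i)}_{T_i}\big)e^{-(\lambda^2+\lambda)T_i}\Big]\le2.$$
The last step is optional stopping for a positive supermartingale, in the filtration generated by all agents' data. Markov's inequality gives (4.6).

For (4.8) we work under $P_+$; the argument under $P_-$ is the same. Put $\alpha=e^{-a}$. While $i$ is undecided, let $\sigma=P_+(C_i(h))$ and $V=\min\{1,\alpha/\sigma\}$. Once $i$ has decided, let $V=\mathbf 1\{S_i^+<\alpha\}$.

Only the moves of agent $i$ change $V$. If silence would change $\sigma$ to $\sigma'$, then by (4.1) silence has conditional probability $\sigma'/\sigma$. Otherwise $S_i^+$ is uniform on $(\sigma',\sigma)$. The expected value of $V$ after the move is therefore
$$\frac{\min\{\sigma',\alpha\}}{\sigma}+\frac{\min\{\sigma,\alpha\}-\min\{\sigma',\alpha\}}{\sigma}=V.$$
So $V$ is a bounded martingale. Its expectation is also preserved at the end of each infinite sequence of moves, since the sets $C_i(h)$ decrease to their intersection. It starts at $\alpha$, and it is at least $\alpha$ while $i$ is undecided. Hence
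$$\alpha\ge P_+(i\in I,\ S_i^+<\alpha)+\alpha P_+(i\notin I),$$
which gives (4.8). ∎

The factor $P(i\in I)$ in (4.8) is essential, because its sum over agents is at most $K$ rather than $N$.

## 5. A lower bound on general networks

We show that along any sequence $(N,\epsilon)$ with $\epsilon\to0$, protocols with $\bar\epsilon\le\epsilon$ satisfy $\bar T\ge(1-o(1))t^*$. By passing to subsequences, it suffices to treat the cases $\inf m>0$ and $m\to0$.

### 5.1. The allowed number of errors is bounded below

Here $\kappa$ is bounded and $L\to\infty$. Fix $\delta\in(0,1/10)$ and put
$$t_1=\frac{\kappa^2}{4L}\ge t^*,\qquad \lambda=\frac{2L}{\kappa}\to\infty,\qquad K=\lceil m/\delta^2\rceil.$$
Let $\tau$ be the time of the $K$th decision. Then $\bar T\ge(1-K/N)E\tau$ and $K/N\to0$. It therefore suffices to show that eventually $E\tau\ge(1-O(\delta))t_1$.

We may assume $E\tau\le t_1$, so that $P(\tau>t_1/\delta)\le\delta$. Let $I$ consist of those among the first $K$ deciders who decide by time $t_1/\delta$.

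*Step 1: the first $K$ decisions remove almost all uncertainty.* Stop as in Proposition 4.2, with $s\le t_1/\delta$. On $\{\tau\le s\}$ the transcript contains $K$ decisions, so
$$K\,E[r(x_{\rm end});\,\tau\le s]\le m.$$
By (4.2) and the Cauchy–Schwarz inequality, $E\,w(x_{\rm end})\le P(\tau>s)+2\delta$. Therefore
$$E\sum_{i\in I,\ T_i\le s}B_i\ge P(\tau\le s)-2\delta.\tag{5.1}$$

*Step 2: unusually strong decisions contribute little.* Let
$$Z_i=\max\left\{\frac{\lambda|Y_i|-(\lambda^2+\lambda)T_i}{(1+\delta)L},\ \frac{\Lambda_i+\log2}{\delta^2L}\right\}.$$
Eventually $\delta\lambda\ge2$. Apply (4.7) with $\delta\lambda$ in place of $\lambda$, and note that $\lambda t_1=L/\lambda=\kappa/2$. Then (4.5) gives
$$|X_i-\tilde X_i|\le(1+2\delta)\left(\lambda T_i+\frac{LZ_i}\lambda\right)=(1+2\delta)\frac\kappa2\left(\frac{T_i}{t_1}+Z_i\right).\tag{5.2}$$
By (4.6), (4.8) and $Ne^{-L}\le K$, for $u\ge1$ we have
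$$E\,\#\{i\in I:Z_i>u\}\le2Ne^{-(1+\delta)Lu}+2Ke^{-\delta^2Lu}\le4Ke^{-\delta^2Lu}.$$
If $i\in I$ and $Z_i>1$, the right side of (5.2) is at most $\kappa Z_i/\delta$. The quadratic bound in (4.3) now yields
$$E\sum_{i\in I,\ Z_i>1}B_i\le\frac{2K\kappa^2}{\delta^2}\left(e^{-\delta^2L}+\int_1^\infty2ue^{-\delta^2Lu}\,du\right).\tag{5.3}$$
Since $m\kappa^2\le2$, the factor $K\kappa^2\le2/\delta^2+\kappa^2$ is bounded. So (5.3) tends to zero, and is eventually at most $\delta$.

*Step 3: the remaining decisions cost errors.* Define a measure on $[0,t_1/\delta]$ by
$$\nu(A)=E\sum_{i\in I}B_i\,\mathbf 1\{Z_i\le1,\ T_i\in A\},$$
and let $b(s)=(1+2\delta)\frac\kappa2(1+s/t_1)$. By (4.3) and (5.2),
$$m\ge E\sum_ir(X_i)\ge\int\frac{\nu(ds)}{D(b(s))}.\tag{5.4}$$

By (5.1) and (5.3), $\nu[0,s]\ge P(\tau\le s)-3\delta$ for $s\le t_1/\delta$. In particular, $\nu$ has mass at least $1-4\delta$. Let $\nu'\le\nu$ be the measure with distribution function $\min\{\nu[0,s],1-4\delta\}$. Then $\nu'(s,\infty)\le P(\tau>s)$ for all $s\ge0$, and so $\int s\,\nu'(ds)\le E\tau$.

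The function $1/D$ is decreasing on $(0,\infty)$. It is also convex, because $(D')^2-DD''=1-e^u+ue^u\ge0$. Replacing $\nu$ by $\nu'$ in (5.4) and applying Jensen's inequality, we obtain
$$D\left(b\Big(\frac{E\tau}{1-4\delta}\Big)\right)\ge\frac{1-4\delta}m=(1-4\delta)D(\kappa)\ge D\big((1-4\delta)\kappa\big).$$
The last step uses the convexity of $D$ and $D(0)=0$. It follows that
$$\frac{E\tau}{t_1}\ge(1-4\delta)\left(\frac{2(1-4\delta)}{1+2\delta}-1\right)=1-O(\delta),$$
as required.

### 5.2. The allowed number of errors tends to zero

Now $\kappa\to\infty$ and $L=\log N$. We show that even the first decision cannot come early. Fix $\beta\in(0,1)$, and put $s=\beta^4t^*$ and $a=\beta\kappa$.

Call a move at time at most $s$ *quiet* if, under each hypothesis, the probability that no decision precedes it is at least $1/2$. The quiet moves form an initial segment of all moves. Let $A_i^\pm$ be the event that agent $i$, if shown only silence, would choose $H^\pm$ at a quiet move. These events depend only on that agent's data up to time $s$.

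Independently of those data, the other agents stay silent until any given quiet move with probability at least $1/2$. Hence
$$m\ge P(\text{the first decision is wrong})\ge\frac14\sum_i\big[P_-(A_i^+)+P_+(A_i^-)\big].$$
A change of measure gives
$$P_\pm(A_i^\pm)\le e^aP_\mp(A_i^\pm)+P_+(z_s>a).$$
So under either hypothesis, the probability of a decision at some quiet move is at most
$$\eta=4me^a+N\exp\left(-\frac{(a-s)^2}{4s}\right).$$

The first term is $4e^{\beta\kappa}/D(\kappa)$, which tends to zero. By (3.2),
$$\frac{a-s}{2\sqrt s}=\frac{\sqrt L}\beta+\frac{1-\beta^3}{2\beta}\sqrt{t^*}.$$
Thus the second term is at most $e^{-c_\beta(L+t^*)}$ for some $c_\beta>0$. It also tends to zero, since $L+t^*\ge\kappa/2$.

Once $\eta<1/2$, every move up to time $s$ is quiet. Indeed, the first exception would be preceded only by quiet moves, and would then itself be quiet. Therefore $\bar T\ge(1-\eta)\beta^4t^*$. Letting $\beta\to1$ completes the lower bound in Theorem 3.1.

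## 6. Cliques

We now prove the upper bound. If $L<\sqrt\kappa$, then (3.2) shows that $\kappa\to\infty$, $t^*\sim\kappa$ and $\log(1/\epsilon)\le\kappa+\sqrt\kappa$. Isolated agents then suffice, by (2.2).

From now on assume $L\ge\sqrt\kappa$. Then $\log(1/\epsilon)\le L+L^2$, and in particular $L\to\infty$.

**The protocol.** Fix $\delta\in(0,1/2)$ and put $a=(1+\delta)\kappa$. Define $t>0$ by $a=t+2\sqrt{(1-\delta)Lt}$. Then
$$t=\frac{a^2}{\big(\sqrt{(1-\delta)L+a}+\sqrt{(1-\delta)L}\big)^2}\le\frac{(1+\delta)^2}{1-\delta}\,t^*,\qquad \sqrt t=o(\kappa).\tag{6.1}$$
Let $\Delta$ divide $t$. Choose $\eta>0$ so small that $-N\log(1-2\eta)\le\delta\kappa/4$. Choose levels
$$\infty=c_0>c_1>\dots>c_n=a$$
such that $z_t$ lies in each $[c_{k+1},c_k)$ with probability at most $\eta$ under both hypotheses.

All agents observe each other, and nobody decides before time $t$. During the exchange at time $t$ the agents keep two counters $k$ and $l$, both initially zero. In each round they compute the public belief $x$ and act as follows.

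1. If $x\ge0$ and $k<n$, the undecided agents with $z_t^{(i)}\ge c_{k+1}$ choose $H^+$, and $k$ increases by one.
2. If $x<0$ and $l<n$, the undecided agents with $z_t^{(i)}\le-c_{l+1}$ choose $H^-$, and $l$ increases by one.
3. Otherwise every undecided agent chooses the hypothesis that its own belief favors.

Everyone decides at time $t$, within $2n+1$ rounds.

These are threshold rules. All undecided agents have the same social information,
$$\mathrm{Soc}=x-\mathrm{LLR}(-c_l<z_t<c_k).$$
A round of the first kind uses $\theta_+=c_{k+1}+\mathrm{Soc}$ and $\theta_-=-\infty$. A round of the second kind is its mirror image, and the final round uses $\theta_\pm=0$.

Let $u_\pm=P_\pm(z_t\ge a)$. Then $u_+$ is the standard normal tail probability at $\sqrt{2(1-\delta)L}$. So for small $\epsilon$,
$$e^{-(1-\delta/2)L}\le u_+\le\tfrac14,\qquad u_-\le e^{-a}u_+.\tag{6.2}$$

**Errors before the final round.** Consider a round of the first kind. For an undecided agent, both $C_i(h)$ and $C_i(h^0)$ contain $\{|z_t|<a\}$, and so have probability at least $1/2$ under each hypothesis. The total variation distance between the two laws of $z_t$ is at most $\sqrt t$. It follows that $\ell_i\le2\sqrt t$ for every value of $U_i$ in $[0,1]$.

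A decider has $Y_i\ge a$. By (4.5) and (6.1), for small $\epsilon$,
$$X_i-\tilde X_i\ge a-\delta\kappa/4.$$
Taking $U_i=0$ shows in particular that each decision raises the public belief.

A silent move, or the part of a move used to define $\tilde X_i$, lowers the public belief by at most $-\log(1-2\eta)$. The round starts with $x\ge0$, so $\tilde X_i\ge-\delta\kappa/4$. Thus both $X_i$ and $X_i-\tilde X_i$ are at least $(1+\delta/2)\kappa$. The decision agrees with the sign of $X_i$, so its conditional error probability is $r(X_i)$. By (4.4),
$$B_i\ge r(X_i)D\big((1+\delta/2)\kappa\big)\ge\frac{1+\delta/2}m\,r(X_i).$$

The same holds in rounds of the second kind. Proposition 4.2 gives $E\sum_iB_i\le1$. Hence the expected number of errors before the final round is at most $m/(1+\delta/2)$.

**Errors in the final round.** Let $h$ be the transcript at the start of the final round. A remaining agent does at least as well as it would by following the sign of $x(h)$. So this round contributes at most $N\,E\,r(x(h))$ errors, where
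$$E\,r(x(h))=\frac12\sum_h\min\{P_+(h),P_-(h)\}.$$

Every such transcript has $k=n$ or $l=n$. If $k=n$, it determines the set $A=\{i:z_t^{(i)}\ge a\}$. Grouping these transcripts by $A$ gives
$$\begin{aligned}\sum_{h:\,k=n}\min\{P_+(h),P_-(h)\}&\le\sum_A\sqrt{P_+(A)P_-(A)}\\&=\Big(\sqrt{u_+u_-}+\sqrt{(1-u_+)(1-u_-)}\Big)^N\\&\le\exp\Big(-\frac N2\big(\sqrt{u_+}-\sqrt{u_-}\big)^2\Big).\end{aligned}$$
The transcripts with $l=n$ satisfy the same bound.

By (3.2) and (6.2),
$$N\big(\sqrt{u_+}-\sqrt{u_-}\big)^2\ge e^{\delta L/2}\max\{1,m\}\,(1-e^{-\kappa/2})^2\ge e^{\delta L/2}/9.$$
Here we used $1-e^{-\kappa/2}\ge\min\{\kappa,1\}/3$, and $m\ge\kappa^{-2}$ when $\kappa\le1$. Since $\log(1/\epsilon)\le L+L^2$, we conclude that
$$E\,r(x(h))\le\exp\big(-e^{\delta L/2}/18\big)=o(\epsilon).$$

The total expected number of errors is at most $m/(1+\delta/2)+o(m)$, which is at most $m$ for small $\epsilon$. All these estimates are uniform in $N$. Letting $\delta\to0$ in (6.1) completes the proof of Theorem 3.1. ∎

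**Remark.** The asymptotic value of the frontier does not depend on the exchange being instantaneous. The protocol uses boundedly many rounds. If only one round is allowed per observation, the agents can carry it out with their values of $z_t$, at an extra delay of at most $2n\Delta$. This delay can be made arbitrarily small.

## 7. The role of the network

### 7.1. Connected networks

When the rules can be designed freely, a sparse network loses at most a factor that does not depend on the group size.

**Theorem 7.1.** *Let $\epsilon\le1/2$ and $N\epsilon\ge4$. On every connected undirected network of $N$ agents there is a protocol with $\bar\epsilon\le\epsilon$ and*
$$\bar T\le\frac{64\log(2/\epsilon)}{N\epsilon}.$$
*Consequently, for all sufficiently small $\epsilon$ and all $N$, every connected undirected network admits a protocol with $\bar\epsilon\le\epsilon$ and $\bar T\le C\log^2(1/\epsilon)\,T^*(N,\epsilon)$, where $C$ is an absolute constant.*

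*Proof.* Put $k=\lfloor m/4\rfloor\ge m/8$ and $t=8\log(2/\epsilon)/k$. In a rooted spanning tree, let $v$ be a deepest vertex with at least $k$ proper descendants. The subtree of each child of $v$ has at most $k$ vertices. So some union $S$ of these subtrees has $k\le|S|<2k$, and the tree stays connected when $S$ is removed.

All agents wait until time $t$. The members of $S$ then pass counts upward, using the round in which they decide. Suppose a member's subtree has height $j$ and contains $g$ agents with $z_t>0$. This member makes an arbitrary choice in round $j(N+1)+g$. Its children have acted in earlier rounds, so it knows $g$.

Agent $v$ then chooses according to the majority sign in $S$. All remaining agents copy this choice along the tree.

Each sign is correct with probability $p=\Phi(\sqrt{t/2})$, where $\Phi$ is the standard normal distribution function. The quantity $4p(1-p)$ is the probability that a standard planar Gaussian lies outside a centered square of half-width $\sqrt{t/2}$. Comparison with the inscribed disc gives $4p(1-p)\le e^{-t/4}$. The majority is therefore wrong or tied with probability at most
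$$\big(4p(1-p)\big)^{k/2}\le e^{-kt/8}=\epsilon/2.$$
The expected number of errors is at most $2k+N\epsilon/2\le m$. This proves the first claim.

For the second, use Theorem 3.1 and $t^*\ge\kappa^2/(4(L+\kappa))$. If $m\ge4$, then $1/m\le\kappa^2\le1$, so $t^*\ge1/(8m\log(1/\epsilon))$ for small $\epsilon$, and the first claim applies. If $m<4$, then $\kappa\ge1/2$, so $t^*$ is at least a constant times $1/\log(1/\epsilon)$. Isolated agents then suffice, by (2.2). ∎

### 7.2. Constant thresholds

We now return to the decision rule of [11], with identical constant thresholds $\pm\theta$. In a *core–periphery network*, each of $M$ core agents is linked in both directions to every other agent, and there are no further links.

**Theorem 7.2.** *There are absolute constants $c,C>0$ such that the following hold for $N\ge4$ threshold agents with constant thresholds $\pm\theta$.*

*(a) On the clique, $\liminf_{\Delta\to0}\bar\epsilon\ge(1+e^\theta)^{-2}$. If $\theta\ge1$, then $\bar T\ge1/(64\log N)$ for every $\Delta$.*

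*(b) On a core–periphery network with $1\le M<N$ and $\theta\le1$,*
$$\limsup_{\Delta\to0}\bar\epsilon\le\frac{2M+C}N+2\exp\left(-\frac{cM\theta^2}{\log N}\right),\qquad \limsup_{\Delta\to0}\bar T\le3\theta^2.$$

The proof is in Appendix A.

By (a), a clique with limiting error rate at most $1/16$ must have $\theta\ge1$. It therefore needs time at least $1/(64\log N)$.

In (b), let $\epsilon\le1/2$, and take $M=\lfloor N\epsilon/4\rfloor$ and $\theta^2=C'\log N\log(1/\epsilon)/(N\epsilon)$ with $C'$ a large absolute constant. Whenever this $\theta$ is at most $1$, for small $\Delta$ we obtain
$$\bar\epsilon\le\epsilon,\qquad \bar T=O\left(\frac{\log N\,\log(1/\epsilon)}{N\epsilon}\right).$$
So deleting links and lowering the common threshold brings these agents within logarithmic factors of the frontier.

Part (b) also shows that asymptotic learning can occur with identical agents and irreversible decisions. If $\theta\le1$ is fixed and $\log N\ll M\ll N$, the limiting error rate tends to zero as $N\to\infty$. By (a), this fails on the clique.

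## 8. Discussion

Theorem 3.1 gives a standard against which collective decision strategies can be compared. It also gives a role to the non-decisions studied in [11]. Before the final round of our clique protocol, every decision agrees with the currently favored hypothesis. A mistaken majority is overturned only by the silence of those who fail to join it.

The closest earlier work on this model is that of Karamched et al. [10]. They approximate the first decision time in a clique by $\theta^2/(4\log N)$, and find that about half the group follows a wrong first choice. They also show, by formal calculation and simulation, that a few hasty agents can be sacrificed to inform the rest. Their estimates already point to a decision time inversely proportional to the number of hasty agents, though they give no bound on other strategies. Theorem 7.2(a) is a weak but rigorous form of their clique calculation, and part (b) uses their first-wave mechanism. The use of early deciders as test subjects appears earlier in Sgroi [18]. Bate, Pilgrim and Mann [2] study moderate group sizes numerically, and Kilpatrick [12] studies speed and accuracy in collective escape.

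In control theory, Nayyar and Teneketzis [15] formulated a general team problem in which sensors on a network observe each other's stopping decisions. They proved that optimal rules are described by four thresholds, and gave an example in which two do not suffice. They do not determine the optimal performance. For our evidence model and criterion, Theorem 3.1 determines it to leading order, and shows that two thresholds suffice to that order on a suitable network. Bounds on the speed of learning are also known when actions can be revised in every period [8, 9], and strategic delay with irreversible actions is studied in [7, 14].

Several ingredients of our proofs have precedents. The factorization (4.1) is the rectangle property of communication protocols [1]. Letting the best informed agents speak first is the idea behind censoring and ordered transmission in sensor networks [3, 17]. Concave potentials combined with a continuously running clock appear in information complexity [5]. Beliefs that jump on rare confirming news and drift back in its absence arise in optimal information acquisition [6, 20]. The expected number of wrong choices is used as a measure of efficiency in [16]. What we add is the explicit balance between uncertainty and errors in Section 4, and its use to bound every protocol.

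Our results assume independent Gaussian evidence, a flat prior, equal costs for the two errors, and agents who cooperate. We have not determined the exact constant when $\epsilon$ stays fixed and $N\to\infty$. We also do not know the exact frontier on a prescribed sparse network. Theorem 7.1 leaves a factor $\log^2(1/\epsilon)$, and its protocol uses timing as a code, so it is not a threshold rule.

## Appendix A. Proof of Theorem 7.2

**The first decision.** Reflecting all private evidence reflects all beliefs and decisions. Hence an agent who has seen no decision has $\mathrm{Soc}=0$, as observed in [11]. The first decisions therefore occur in round $0$ of the first observation time $\tau$ at which some $|z^{(i)}|\ge\theta$.

Put $t_0=\min\{\theta,1\}^2/(32\log N)$. The maximal inequality for Brownian motion gives
$$P(\tau\le t_0)\le2N\exp\left(-\frac{\min\{\theta,1\}^2}{16t_0}\right)=\frac2N.\tag{A.1}$$

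As $\Delta\to0$, the sampled exit times of the $z^{(i)}$ from $(-\theta,\theta)$ converge almost surely to the continuous exit times, which are distinct. So with probability $1-o(1)$ there is a unique first decider.

Condition on this event, on the decider, on its choice $d\in\{\pm1\}$, on $\tau=t$, and on $H^\pm$. The other agents' values $z_t$ are then independent. Their law $Q_\pm^t$ is that of $z_t$ given that all samples up to time $t$ lie in $(-\theta,\theta)$. These two laws are mirror images, and $dQ_+^t/dQ_-^t=e^z$. Therefore
$$Q_\pm^t(z>0)=\tfrac12\pm\gamma_t,\qquad \gamma_t=\tfrac12E_{Q_+^t}\tanh(|z|/2),\qquad \tfrac12-\gamma_t\ge r(\theta).\tag{A.2}$$

In round $1$, an agent who observes everyone has belief $z_t+d(\theta+e_t)$. Here $\theta+e_t$ is the LLR of the event that a lone agent first exits upward at time $t$. By Jensen's inequality, $e_t$ lies between $0$ and the conditional mean overshoot under $P_+$. The mean excess of a Gaussian over a level decreases with the level, so $e_t=O(\sqrt\Delta)$ uniformly in $t$. Such an agent follows the first decider if $dz_t\ge-e_t$, and otherwise stays silent in round $1$.

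**Proof of (a).** Given a unique first decision at time $t$, that decision is wrong with probability $r(\theta+e_t)$, which tends to $r(\theta)$. By (A.2), each other agent then follows it with probability at least $r(\theta)$. This gives the bound on $\bar\epsilon$. If $\theta\ge1$, then (A.1) gives $\bar T\ge(1-2/N)t_0\ge1/(64\log N)$.

**Decision time in (b).** Fix $H$ and the data of all agents other than $i$. As long as $i$ is undecided, what it sees is then a fixed sequence. So at each observation time it can remain undecided only if $z^{(i)}$ lies in a fixed interval of length $2\theta$.

Let $b=\Delta\lceil\theta^2/\Delta\rceil$. An increment of $z^{(i)}$ over time $b$ falls in a given interval of length $2\theta$ with probability at most $2\theta/\sqrt{4\pi b}\le\pi^{-1/2}$. Hence $E\,T_i\le b/(1-\pi^{-1/2})\le3b$, and $b\to\theta^2$ as $\Delta\to0$.

**Errors in (b).** The core contributes at most $M/N$ to $\bar\epsilon$. Fix a peripheral agent $i$.

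Suppose $i$ is undecided when it first sees a decision, and let $y$ be its belief at that point. Its conditional error probability is at most $r(y)$. Indeed, either it decides at once, or $|y|<\theta$ and it later decides with error probability at most $r(\theta)\le r(y)$. So on this event it errs no more often than any guess based on what it then knows.

Consider the following guess. If the first decisions that $i$ sees all agree, guess their hypothesis when they number at least $M/2$, and guess the other hypothesis when they number fewer. If they disagree, guess arbitrarily.

Each $z^{(j)}$ leaves $(-\theta,\theta)$ by time $\theta^2/100$ with probability bounded below by an absolute constant. Combine this with (A.1) and the exchangeability of the private evidence. Outside an event of probability $(M+C)/N+o(1)$, we find that the first decider is unique, is a peripheral agent other than $i$, and decides at a time $t\in(t_0,\theta^2/100]$.

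For such $t$, a lone agent has left $(-\theta,\theta)$ with probability at most $2e^{-24}$, and $P_\pm(|z_t|\ge\sqrt t)\ge0.47$. So
$$\gamma_t\ge0.2\tanh(\sqrt t/2)\ge\sqrt{t_0}/11.$$
The densities of $Q_\pm^t$ are bounded uniformly over these $t$. Hence, with probability $1-o(1)$, no core agent has $|z_t|\le e_t$. In that case the core agents who decide in round $1$ are exactly those with $dz_t>0$.

By (A.2), the number of core agents with $dz_t>0$ is binomial with $M$ trials. Its success probability is $\frac12+\gamma_t$ if $d$ is correct, and $\frac12-\gamma_t\ge\frac14$ if $d$ is wrong. It is zero with probability at most $(3/4)^M$. By Hoeffding's inequality, it falls on the misleading side of $M/2$ with probability at most $e^{-2M\gamma_t^2}$.

Outside all these events, agent $i$ is undecided when it first sees a decision, and the guess is correct. So $i$ errs with probability at most
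$$\frac{M+C}N+2\exp\left(-\frac{cM\theta^2}{\log N}\right)+o(1).$$
Adding the contribution of the core proves (b). ∎
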